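# Combine-Project-Adapt Diffusion With Nearest Neighbor Weights on Time-Varying Connected Graphs Needs $(\log^* N)^{\Theta(N)}$ Corrections in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—The combine-project-adapt protocol corrects the aggregate of a node whenever it leaves an outer hyperslab. We ask how many such corrections can occur. We consider $N$ nodes, hyperslabs with a common point, and an undirected topology that may change arbitrarily but is connected at every instant. With Metropolis weights, the count is at most a constant times $N$ times the squared ratio of initial error to margin, for fixed algorithm parameters. With Nearest Neighbor weights, we prove that the worst-case factor is $(\log^* N)^{\Theta(N)}$ instead of $N$, where $\log^*$ is the iterated logarithm. The proof rests on a new bound for products of Nearest Neighbor matrices and on a matching construction. For the same graph sequences, we also show that the worst-case consensus time of Nearest Neighbor averaging, and the worst-case hitting and cover times of the associated random walk, are $(\log^* N)^{\Theta(N)}$. The best earlier bounds known to us for these times are $2^{\Omega(N)}$ and $N^{O(N)}$, so neither was sharp.**

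***Index Terms*—Adaptive projected subgradient method, consensus, diffusion networks, mistake bounds, time-varying graphs.**

## I. Introduction

In projection-based distributed learning, each node averages the estimates of its neighbors and then moves toward convex sets built from its own measurements [1]–[4]. Chouvardas, Slavakis and Theodoridis [1] insert a step between these two: an aggregate that disagrees badly with the newest local measurement is projected onto a wide hyperslab. Their consensus proof shows that this step eventually does nothing [1, Claim 1], but it does not count the occasions on which it acts. Each such occasion is a large prediction error at some node, so the count is the network analogue of the perceptron mistake bound [5].

The setting of [1] allows a time-varying topology and offers two combination rules, Metropolis and Nearest Neighbor. Both are treated there as having spectral norm one. This holds for the first rule but can fail for the second. Under Nearest Neighbor weights, a changing topology can make the network forget a correction almost entirely, and the same correction must then be repeated. Our task is to determine how completely it can be forgotten.

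Nearest Neighbor averaging converges under weak connectivity assumptions [6], [7]; see [8] for a survey. Its convergence time is polynomial on a fixed graph [9], and remains polynomial when the degrees are fixed [10], [11]. The same is true of the associated random walk when its stationary distribution is fixed [12]. For arbitrary sequences of connected undirected graphs, the best results known to us are the following:

- the consensus time [10], and the hitting and cover times [13], can be $2^{\Omega(N)}$;
- these times are $N^{O(N)}$, because every entry of a product of $N-1$ combination matrices is at least $N^{-(N-1)}$; see also [13], and [14] for bounds that allow more general weights and weaker connectivity.

We improve both bounds until they meet, up to the constant in the exponent. For undirected graphs that are connected at every instant, our contributions are:

- Every entry of a product of at least $CN$ Nearest Neighbor matrices is at least $(2+\log^* N)^{-CN}$, for an absolute constant $C$.
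- For hyperslabs with a common point, the worst-case number of corrections has the factor $(\log^* N)^{\Theta(N)}$.
- The worst-case consensus, hitting and cover times are $(\log^* N)^{\Theta(N)}$.

Some ingredients are borrowed. We turn the matrix bound into a mistake bound by Novikoff's argument [5], with nodes weighted by backward products as in [15], [16]. Our construction stays connected through the rotating star of [13], and uses two joined copies as in [10]. The potential function of Appendix B and the multiscale construction of Appendix C are, to our knowledge, new.

Section II states the problem. Sections III, IV and V present the three results. Appendix A collects preliminaries, and Appendices B–D contain the proofs.

Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. The number of applications of $\log_2$ needed to bring $N$ to at most $1$ is $\log^* N$. We write
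$$\lambda_N:=2+\log^* N .$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## II. Problem Formulation

At time $n$, the nodes $1,\dots,N$ form an undirected graph. The neighborhood $\mathcal N_k(n)$ includes $k$. The *Nearest Neighbor matrix* $\mathbf C(n)$ has entries
$$c_{k,l}(n)=\begin{cases}1/|\mathcal N_k(n)|,& l\in\mathcal N_k(n),\\ 0,&\text{otherwise.}\end{cases}$$
It is row stochastic. The Metropolis matrix [1] is doubly stochastic, which is the only property of it that we use.

Node $k$ observes $(d_k(n),\mathbf u_{k,n})\in\mathbb R\times\mathbb R^m$ and forms the hyperslab
$$S_{k,n}=\{\mathbf w:|d_k(n)-\mathbf w^T\mathbf u_{k,n}|\le\epsilon_k\}.$$
The outer hyperslab $S'_{k,n}$ is defined in the same way with $\epsilon'_k>\epsilon_k$. Let $P_S$ be the projection onto $S$, and let $\mathcal J_{n+1}$ contain the $q$ most recent time indices.

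*Algorithm 1 of [1]:*
$$\boldsymbol\phi_k(n)=\sum_l c_{k,l}(n+1)\mathbf w_l(n),\qquad \mathbf z_k(n)=P_{S'_{k,n+1}}(\boldsymbol\phi_k(n)),$$
$$\mathbf w_k(n+1)=\mathbf z_k(n)+\mu_k(n+1)\sum_{j\in\mathcal J_{n+1}}\omega_{k,j}\,\mathbf p_j,\qquad \mathbf p_j=P_{S_{k,j}}(\mathbf z_k(n))-\mathbf z_k(n).\tag{1}$$
The $\omega_{k,j}$ are convex weights. The step size is limited by
$$\mathcal M_k(n+1)=\frac{\sum_j\omega_{k,j}\|\mathbf p_j\|^2}{\|\sum_j\omega_{k,j}\mathbf p_j\|^2}\ge1,$$
which is set to $1$ when the denominator vanishes.

A *correction* is a pair $(k,n)$ with $\boldsymbol\phi_k(n)\notin S'_{k,n+1}$. We count corrections over all nodes and all time.

## III. Products of Nearest Neighbor Matrices

On a star, the Nearest Neighbor matrix maps the indicator of the center to $(1/N,1/2,\dots,1/2)^T$. This vector has norm greater than one for $N\ge5$. The Euclidean monotonicity argument of [1] is therefore unavailable, and the next result takes its place.

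**Theorem 1:** There is an absolute constant $C$ with the following property. Let $N\ge2$, and multiply at least $CN$ Nearest Neighbor matrices of connected undirected graphs on the same $N$ nodes. Then every entry of the product is at least $\lambda_N^{-CN}$.

*Proof:* See Appendix B. ■

To see where $\log^*$ comes from, let a nonnegative vector evolve by averaging, and measure its entries on a logarithmic scale. A set of high-valued nodes with $r$ outside neighbors drops by at most $\ln(1+r)$ in one step. An outside neighbor of degree $D$ rises to within $\ln D$ of the set. The classical bound charges $\ln N$ for each node reached in this way.

However, a node of large degree also passes its own value to many others. Unless this spreads the high values quickly, a node at depth $a$ below the set must have degree polynomial in $a$. It then rises to depth $O(\ln a)$. Hence one node can help to lower the set only about $\log^* N$ times. The difficulty is that helper nodes can themselves be lowered by deeper ones. The potential in Appendix B accounts for all these interactions together.

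## IV. The Number of Corrections

*Assumptions:*

a) The graph is undirected and connected at every instant.

b) Some $\hat{\mathbf w}$ lies in every $S_{k,n}$, and $\|\mathbf w_k(0)-\hat{\mathbf w}\|\le\rho$ for all $k$.

c) For all $k,n$, we have $\|\mathbf u_{k,n}\|\le1$ and $\epsilon'_k-\epsilon_k\ge\gamma>0$.

d) The newest hyperslab has weight at least $\omega>0$ in (1), and $\varepsilon_1\le\mu_k(n)\le(2-\varepsilon_1)\mathcal M_k(n)$ for some $\varepsilon_1>0$.

Assumption b) holds with the true parameter when the noise at node $k$ is bounded by $\epsilon_k$. Assumption d) covers both the step sizes analyzed in [1] and the choice $\mu_k(n)=1$ used in its experiments.

**Theorem 2:** Under a)–d), the following hold.

1) **Metropolis Weights.** There are at most $N\rho^2/(\varepsilon_1^2\omega\gamma^2)$ corrections.

2) **Nearest Neighbor Weights.** There are at most $\lambda_N^{CN}\rho^2/(\varepsilon_1^2\omega\gamma^2)$ corrections.

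3) **Sharpness.** Let $N\ge100$, $q\le N/4$ and $\rho\ge6\gamma$. Use Nearest Neighbor weights, equal $\omega_{k,j}$, $\mu_k(n)=1$, $\epsilon_k=\gamma$ and $\epsilon'_k=2\gamma$. There is a noiseless instance satisfying a)–d), in dimension $m=\lfloor\rho^2/(36\gamma^2)\rfloor+1$, with at least $\lambda_N^{cN}\rho^2/\gamma^2$ corrections.

*Proof:* See Appendix D. ■

*Remark 1:* Part 2) establishes the conclusion of [1, Claim 1] for the Nearest Neighbor rule under a)–d). Part 3) shows that the two rules are nevertheless far from interchangeable. Its graphs and regressors are fixed in advance and do not react to the estimates. □

## V. Consensus and Random Walks

Consider pure averaging, $\mathbf x(n)=\mathbf C(n)\mathbf x(n-1)$, with Nearest Neighbor weights. The *consensus time* is the first $n$ at which $\max_kx_k(n)-\min_kx_k(n)$ is at most half its initial value. The associated random walk moves at time $n$ from $k$ to a uniform element of $\mathcal N_k(n)$. Its *hitting time* is the expected time to reach a given node, and its *cover time* is the expected time to visit all nodes.

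**Theorem 3:** Let $N\ge100$. Take the supremum of any one of these three times over all deterministic sequences of connected undirected graphs on $N$ nodes, all initial conditions and, for the hitting time, all targets. The result lies between $\lambda_N^{cN}$ and $\lambda_N^{CN}$.

*Proof:* See Appendix D. ■

The lower bounds of Theorems 2 and 3 come from one construction, in which a connected network almost completely ignores some of its nodes.

**Lemma 1:** For each integer $T\ge1$ there is a positive $\delta_T\le\min\{8^{-T},\lambda_T^{-cT}\}$ with the following property. Let $N\ge10T$, and let $\mathcal P$ be a set of $3T$ nodes. There are $3T$ connected graphs, forming a *period*, and a set $\mathcal Z$ of $3T$ nodes outside $\mathcal P$, called *ports*, one for each step.

Let $\mathbf x$ evolve by Nearest Neighbor averaging, except that each port may be assigned arbitrary values at its own step and at all later steps. Suppose that initially $\mathbf x\le1$ on $\mathcal P$ and $\mathbf x\le b$ elsewhere, where $b\ge0$. Then $\mathbf x\le b+\delta_T$ outside $\mathcal Z$ at the end of the period.

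*Proof:* See Appendix C. ■

Periods can be chained by using the ports of one period as the set $\mathcal P$ of the next. If all values stay in $[0,1]$ and start at zero, then after $i$ periods
$$x_k\le i\,\delta_T\quad\text{for every node $k$ other than the latest $3T$ ports.}\tag{2}$$

*Remark 2:* The constants have not been optimized, and the multiscale construction overtakes the exponential one only for astronomically large $N$. Its role is to show that no bound of the form $C^N$ is possible. □

## VI. Conclusion

For hyperslabs with a common point and undirected graphs that are always connected, we have determined how the worst-case number of corrections grows with the size of the network. The factor is at most $N$ for Metropolis weights and is $(\log^* N)^{\Theta(N)}$ for Nearest Neighbor weights. The latter is also the order of the worst-case consensus, hitting and cover times. The constant in the exponent remains open. Directed graphs, and graphs that are only jointly connected over time, are not covered.

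## Appendix A
## Notation and Preliminaries

Fix a vector $\mathbf x\ge\mathbf 0$ and a connected graph with Nearest Neighbor matrix $\mathbf C$. Put $\mathbf x'=\mathbf C\mathbf x$. The *level* of node $k$ is $\ell_k=\ln x_k\in[-\infty,\infty)$, and primes refer to $\mathbf x'$. For real $y$, define
$$A(y)=\{k:\ell_k\ge y\},\qquad f(y)=|A(y)|,\qquad G(y)=|\{k:\ell_k<y\le\ell'_k\}|.$$
Let $r(y)$ be the number of nodes outside $A(y)$ that have a neighbor in it.

A node of $A(y)$ has at least one neighbor in $A(y)$, namely itself, and at most $r(y)$ outside. Its new value is thus at least $e^y/(1+r(y))$. Consequently,
$$f'(y')\ge f(y)+G(y)\quad\text{whenever }y'\le y-\ln(1+r(y)).\tag{3}$$

A level $y$ is *$\sigma$-sparse* if $f(y-u)-f(y)\le\sigma u$ for all $u>0$.

We write $|E|$ also for the Lebesgue measure of a set $E\subset\mathbb R$. The one-sided maximal inequality, a consequence of the rising sun lemma [17], states that for a finite Borel measure $\nu$ on $\mathbb R$ and $\sigma>0$,
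$$\big|\{y:\nu([y-u,y))>\sigma u\text{ for some }u>0\}\big|\le\nu(\mathbb R)/\sigma.\tag{4}$$

*Claim 1:* Let $y_0$ be $\sigma$-sparse, $\sigma'\ge2\sigma$ and $u>0$. The levels in $[y_0-u,y_0]$ that are not $\sigma'$-sparse have measure at most $2\sigma u/\sigma'$.

*Proof:* For such a level $y$, some $s>0$ satisfies
$$\sigma's<f(y-s)-f(y)\le\sigma(u+s).$$
Hence $s<u$, and the nodes counted have levels in $[y_0-2u,y_0)$. There are at most $2\sigma u$ nodes in that range. Apply (4) to the counting measure of their levels. ■

## Appendix B
## Proof of Theorem 1

### A. A Random Scale

Put $\Lambda=150\sqrt N$. Define $\tau_1=4\ln\Lambda$ and $\tau_{i+1}=4\ln(2\tau_i)$, stopping at the first index $L$ with $\tau_L\le20$. Above an absolute threshold, two iterations reduce $\tau$ to at most $\ln\tau$. Hence $L\le2\log^*N+C$. These numbers satisfy:
$$\text{for every }a\in(40,\Lambda]\text{ there is an }i\text{ with }4\ln a\le\tau_i<a/2.\tag{5}$$
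Indeed, take the first $i$ with $2\tau_i<a$. If $i=1$, use $a\le\Lambda$. Otherwise, use $a\le2\tau_{i-1}$.

Let $\xi\in[0,2\Lambda]$ be drawn from the equal mixture of three laws:

- the uniform law on $[0,2\Lambda]$;
- the law of $\min\{1/U,\Lambda\}$, with $U$ uniform on $(0,1)$;
- the uniform law on $\{\tau_1,\dots,\tau_L\}$.

Fix a level $y$. For $k\notin A(y)$, define the *depth* $a_k=y-\ell_k\in(0,\infty]$, the new depth $a'_k=y-\ell'_k$, and $\bar a_k=\min\{a_k,\Lambda\}$. Set
$$\Gamma(y)=\sum_{k\notin A(y)}\Pr\{a'_k\le\xi\text{ and }2\xi<a_k\}.$$

*Claim 2:* Let $y$ be $\sigma$-sparse.

1) $1+r(y)\le240(1+\sigma)^2L\,(1+\Gamma(y))$.

2) If $\sigma\le1/50$ and $1\le f(y)<N$, then some $k\notin A(y)$ has $a'_k\le\bar a_k/2$.

*Proof:* Write $A=A(y)$. For $k\notin A$, let $D_k=1+|\mathcal N_k\setminus A|$. Every neighbor $l$ of $k$ satisfies
$$x'_k\ge\min\{x_l,e^y\}/D_k.\tag{6}$$
To see this, note that the average over $(\mathcal N_k\setminus A)\cup\{l\}$ is at least the right side, while all remaining neighbors have value at least $e^y$.

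Call $k\notin A$ *heavy* if $D_k>\bar a_k^2$, and *light* otherwise. By (6), a light node adjacent to $A$ has
$$a'_k\le2\ln\bar a_k.\tag{7}$$

Suppose that heavy nodes exist. Choose one, $h$, with the largest $D_h$, and put $R=\sqrt{D_h}$. Then $100R\le100\sqrt{N+1}\le\Lambda$. Every heavy node has depth less than $R$, so there are at most $\sigma R$ of them.

Call a neighbor of $h$ *far* if it lies outside $A$ and has depth greater than $100R$. By sparsity, there are at least $R^2-1-100\sigma R$ far nodes. They are all light. Applying (6) with $l=h$, a far node satisfies
$$\bar a_k\ge100R,\qquad a'_k\le R+2\ln\bar a_k.\tag{8}$$

We now prove 1). By (5) and (7), a light node adjacent to $A$ with depth above $40$ contributes at least $1/(3L)$ to $\Gamma$. At most $40\sigma$ nodes have depth at most $40$. Thus the light nodes account for at most $40\sigma+3L\Gamma$ of $r(y)$.

Next consider a far node. If $R\le2\ln\bar a_k$, then (5) and (8) show that it contributes at least $1/(3L)$. Otherwise $a'_k\le2R$, and it contributes at least
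$$\Pr\{2R\le\xi\le50R\}\ge\frac13\Big(\frac1{2R}-\frac1{50R}\Big)\ge\frac1{7R}.$$
In both cases the contribution is at least $1/(7RL)$. If $R\ge200(1+\sigma)$, there are at least $R^2/2$ far nodes, and so $\Gamma\ge R/(14L)$. Therefore $R\le200(1+\sigma)+14L\Gamma$ in every case. Adding the light and heavy nodes gives
$$r(y)\le40\sigma+3L\Gamma+200\sigma(1+\sigma)+14\sigma L\Gamma,$$
which implies 1).

For 2), sparsity forces every depth to be at least $50$. By connectivity, some node outside $A$ is adjacent to $A$. If it is light, (7) gives the result. If it is heavy, then $R>50$ and $R^2-1-2R>0$, so a far node exists. By (8), that node has $a'_k\le\bar a_k/100+2\ln\bar a_k\le\bar a_k/2$. ■

### B. The Potential

Set $\beta=1/256$ and $\alpha_j=128^j/400$ for $j\ge0$. Then
$$\beta\alpha_{j+1}=\alpha_j/2,\qquad\beta^j\alpha_j=2^{-j}\alpha_0.$$
Define functions $W_j$ by
$$W_j(y)=\sup_{s\ge0}\{g_j(y-s)-\alpha_js\},\qquad g_j(y)=(1-\beta)f(y)+\beta\,\mathbb E\,W_{j+1}(y-\xi).\tag{9}$$
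The right side is a $\beta$-contraction, in the supremum norm, on sequences of nonincreasing functions with values in $[0,N]$. Hence (9) has a unique solution in this class.

By (9), $W_j(y)\ge W_j(y-u)-\alpha_ju$ for $u\ge0$, so $W_j$ is $\alpha_j$-Lipschitz. The function $g_j$ is bounded and upper semicontinuous, so a smallest maximizer $s$ exists. It is measurable in $y$, because $y-s$ is nondecreasing in $y$.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Given uniformly bounded *moves* $s_j\ge0$, where $s_j$ depends only on $\xi_1,\dots,\xi_j$, put
$$Y_0=y-s_0,\qquad Y_j=Y_{j-1}-\xi_j-s_j.$$
Iterating (9) gives
$$W_0(y)\ge\mathbb E\sum_{j\ge0}\beta^j\big[(1-\beta)f(Y_j)-\alpha_js_j\big].\tag{10}$$
Equality holds when each $s_j$ is the smallest maximizer. From now on, $s_j$ and $Y_j$ denote this optimal choice. We have $s_0\le N/\alpha_0$, and the next claim bounds the other moves.

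*Claim 3:* For every $j\ge0$:

1) $Y_j$ is $2\alpha_j$-sparse.

2) $s_{j+1}\le\xi_{j+1}$, and hence $\mathbb E\,G(Y_{j+1})\ge\mathbb E\,\Gamma(Y_j)$.

Moreover, $s_1=0$ whenever $Y_0-\xi_1$ is $64\alpha_0$-sparse.

*Proof:* Optimality gives $g_j(Y_j-u)-g_j(Y_j)\le\alpha_ju$. Since $W_{j+1}$ is nonincreasing, it follows that
$$(1-\beta)\big(f(Y_j-u)-f(Y_j)\big)\le\alpha_ju.$$
This proves 1).

Put $v=Y_j-\xi_{j+1}$. The Lipschitz bound for $W_{j+2}$ gives, for $s\ge0$,
$$g_{j+1}(v-s)-g_{j+1}(v)\le f(v-s)-f(v)+\alpha_{j+1}s/2.\tag{11}$$
At $s=s_{j+1}$, the left side is at least $\alpha_{j+1}s$. Using 1), we obtain $64\alpha_js\le2\alpha_j(\xi_{j+1}+s)$, and so $s_{j+1}\le\xi_{j+1}$.

Thus $Y_{j+1}\in[Y_j-2\xi_{j+1},\,Y_j-\xi_{j+1}]$. Measure depths from $Y_j$. Every node with $a'_k\le\xi_{j+1}$ and $a_k>2\xi_{j+1}$ is then counted by $G(Y_{j+1})$. This proves 2).

Finally, let $j=0$ and let $v$ be $64\alpha_0$-sparse. The right side of (11) is at most $\alpha_1s$, so $s=0$ is a maximizer. ■

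*Claim 4:* If $f(Y_0)\ge1$ and $f(Y_0-\Lambda)<N$, then $\mathbb E\,G(Y_1)\ge1/60$.

*Proof:* Define
$$F=\{v\in[Y_0-\Lambda,Y_0]:v\text{ is }8\alpha_0\text{-sparse}\},$$
$$E=\{v\in[Y_0-2\Lambda,Y_0]:v\text{ is }64\alpha_0\text{-sparse and }G(v)\ge1\}.$$
Claims 1 and 3 give $|F|\ge\Lambda/2$.

Let $v\in F$. Since $8\alpha_0=1/50$, part 2) of Claim 2 applies at $v$. It gives $a\in(0,\Lambda]$ such that $G\ge1$ throughout $(v-a,v-a/2]$. By Claim 1, the levels in $[v-a,v]$ that are not $64\alpha_0$-sparse have measure at most $a/4$. Hence
$$|E\cap[v-a,v)|\ge a/4>a/5.$$
Apply (4) to Lebesgue measure restricted to $E$. This gives $|F|\le5|E|$, so $|E|\ge\Lambda/10$.

The first component of the law of $\xi$ now yields
$$\Pr\{Y_0-\xi_1\in E\}\ge\frac13\cdot\frac{\Lambda/10}{2\Lambda}=\frac1{60}.$$
On this event $s_1=0$ by Claim 3, and so $G(Y_1)\ge1$. ■

### C. One Averaging Step

Let $W'_0$ be the potential (9) built from $f'$.

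*Claim 5:* There are absolute constants $K_0,c_0>0$ such that, with $K=\ln L+K_0$, the following holds. If $W_0(y)>\Lambda$ and $f(Y_0-\Lambda)<N$, then
$$W'_0(y-K)\ge W_0(y)+c_0.$$

*Proof:* We first check that $f(Y_0)\ge1$. Otherwise, Claim 3 gives $f(Y_j)\le2\alpha_0(Y_0-Y_j)\le8\alpha_0\Lambda j$. Equality in (10) then gives $W_0(y)\le\Lambda$, a contradiction. So Claim 4 applies.

Define $t_j=(\ln(1+r(Y_j))-K)_+$. Apply (10) to $W'_0$, starting from $y-K$ and using the moves $s_j+t_j$. The resulting levels are
$$Y_j-K-\sum_{i\le j}t_i\ \le\ Y_j-\ln(1+r(Y_j)).$$
By (3), and equality in (10) for $W_0$,
$$W'_0(y-K)-W_0(y)\ge\sum_{j\ge0}\beta^j\,\mathbb E\big[(1-\beta)G(Y_j)-\alpha_jt_j\big].\tag{12}$$

Put $\eta=\beta(1-\beta)/2$. For $\Gamma\ge0$ and $u>0$, we have $\ln(1+\Gamma)\le\ln(1+u)+\Gamma/u$. Take $u=\alpha_j/\eta$, and use part 1) of Claim 2 with $\sigma=2\alpha_j$. Since $\ln\alpha_j$ grows linearly in $j$, there is an absolute $C_0$ with
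$$\ln(1+r(Y_j))\le\ln L+C_0(j+1)+\eta\,\Gamma(Y_j)/\alpha_j.$$
Together with Claim 3, this gives
$$\alpha_j\,\mathbb E\,t_j\le\eta\,\mathbb E\,G(Y_{j+1})+\alpha_j\big(C_0(j+1)-K_0\big)_+.$$

In (12), the term $\mathbb E\,G(Y_{j+1})$ has coefficient $2\eta\beta^j$. The last inequality uses only half of it. The right side of (12) is therefore at least
$$\eta\,\mathbb E\,G(Y_1)-\alpha_0\sum_{j\ge0}2^{-j}\big(C_0(j+1)-K_0\big)_+.$$
The first term is at least $\eta/60$ by Claim 4. Choose $K_0$ so large that the subtracted term is at most $\eta/120$, and set $c_0=\eta/120$. ■

### D. Completion of the Proof

Start from the indicator of one node. The vectors $\mathbf x(n)$ are then one column of the successive products. By connectivity, after $n$ steps at least $\min\{n+1,N\}$ entries are positive, and each positive entry is at least $N^{-n}$.

Put $M=\lceil\Lambda\rceil$. If $N\le M$, then $N$ is bounded by an absolute constant, and this observation already proves the theorem.

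Otherwise, let $y_0=-M\ln N$. At time $M$, inequality (10) with zero moves gives $W_0(y_0)\ge f(y_0)>\Lambda$. At time $M+t$, evaluate the current potential at $y_0-Kt$. By Claim 5, this value increases by at least $c_0$ per step until $f(Y_0-\Lambda)=N$. It cannot exceed $N$, so this happens at some $t\le N/c_0$.

At that time $Y_0\ge y_0-Kt-400N$. Every node therefore has level at least
$$-M\ln N-KN/c_0-400N-\Lambda\ \ge\ -CN\ln\lambda_N,$$
because $K=\ln L+K_0\le C\ln\lambda_N$. Further averaging cannot decrease the smallest entry, and $M+N/c_0\le CN$. The starting node was arbitrary, so the theorem follows. ■

## Appendix C
## Proof of Lemma 1

We first use graphs that need not be connected. A node is *fresh* if it has value zero and has not yet been given a role.

*Claim 6:* Let $T$ be sufficiently large, and put $H=\lfloor(\log^*T)/4\rfloor$. Consider $7T$ nodes, of which $3T$ specified ones have values in $[0,1]$ and the rest have value zero. There are $3T$ undirected graphs, independent of those values, after which every value is at most $(4/H)^T$.

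*Proof:* We may assume $H\ge8$. Define
$$B_H=H^2,\qquad B_{i-1}=B_i\,H^{HB_i+1}\quad(2\le i\le H).$$
Then $B_{i-1}\le2^{2^{B_i}}$, so $\log^*B_1\le3H$ for large $H$. For large $T$, it follows that $H+2B_1\le2T$ and $H^2\le3T$.

We maintain three kinds of nodes:

- a *pack*, initially the $3T$ specified nodes;
- *hubs* $h_1,\dots,h_H$, initially fresh;
- disjoint *filler sets* $\mathcal F_1,\dots,\mathcal F_H$, initially fresh, with $|\mathcal F_i|=B_i$.

There are $T$ cycles of three steps. For $i\ge2$, after every $HB_i$ cycles, the set $\mathcal F_i$ joins the pack and is replaced by fresh nodes. In each cycle, choose $H$ nodes of the pack and call them $\mathcal Q$. The steps use only the following edges.

1) Join each $h_i$ to all of $\mathcal Q\cup\mathcal F_i$. After averaging, $h_H$ enters the pack, each other $h_i$ becomes $h_{i+1}$, and a fresh node becomes $h_1$.

2) Join every node of $\mathcal Q$ to every node of the pack outside $\mathcal Q$.

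3) Use the complete graph on the pack.

Since $\sum_{i\ge2}B_i\le B_1$, the number of nodes used is at most
$$3T+(H+T)+B_1+\sum_{i=2}^HB_i\Big(1+\frac T{HB_i}\Big)\le5T+H+2B_1\le7T.$$

Put $v_t=(4/H)^t$. The hub $h_1$ is always fresh when a cycle starts, so $\mathcal F_1$ stays at zero. We prove by induction that, after $t$ cycles,
$$\mathbf x\le v_t\text{ on the pack},\qquad x_{h_i}\le H^2v_t/B_{i-1}\quad(i\ge2).\tag{13}$$
This is clear for $t=0$. Suppose it holds up to $t$.

For $i\ge2$, a filler in $\mathcal F_i$ started at zero. It has been averaged only with the successive hubs $h_i$ of at most $HB_i$ previous cycles. Since $v_{t-1}\le Hv_t$, the current hub $h_i$ and all nodes of $\mathcal F_i$ have values at most
$$H^{HB_i}\,\frac{H^2v_t}{B_{i-1}}=\frac{Hv_t}{B_i}\le\frac{v_t}H.\tag{14}$$
In particular, fillers that join the pack at this moment respect its bound. The bound $Hv_t/B_i$ also holds for $i=1$, where the values are zero.

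In step 1), the new value of $h_i$ is at most $2Hv_t/B_i$. Here $\mathcal Q$ contributes at most $Hv_t/B_i$, and by (14) so do the remaining neighbors. Since
$$2Hv_t/B_i\le H^2v_{t+1}/B_i,$$
the hub bound in (13) holds for the next cycle. The hub that enters the pack has value at most $v_t$. By (14), each node of $\mathcal Q$ ends this step with value at most $2v_t/H$.

After step 2), each pack node outside $\mathcal Q$ has value at most $(v_t+2v_t)/(H+1)\le3v_t/H$. Each node of $\mathcal Q$ has value at most $v_t$.

The pack has at least $H^2$ nodes. Step 3) therefore leaves it at a value of at most $3v_t/H+v_t/H=v_{t+1}$. This proves (13). At $t=T$, the bounds (13) and (14) give the claim. ■

*Proof of Lemma 1:* Reserve $3T$ ports outside $\mathcal P$. On the other nodes use a sequence of *base graphs*, which is either the edgeless sequence or that of Claim 6 with initial pack $\mathcal P$. At each step, also join the port of that step to every node. Each resulting graph is connected.

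Before its own step, a port is adjacent only to the current port. By induction, each port therefore has value at most $b$ when its step begins. After its own step, a port is again adjacent only to the current port, whose new value is arbitrary anyway. The arbitrary values thus never reach a node outside $\mathcal Z$ or an unused port.

Outside $\mathcal Z$, the vector $(\mathbf x-b)_+$ is consequently dominated by averaging over the base graphs with one extra neighbor of value zero. The extra neighbor can only lower the averages.

With edgeless base graphs, this vector is halved at each step, which gives the bound $8^{-T}$. For large $T$, Claim 6 gives the bound $(4/H)^T$. Let $\delta_T$ be the smaller of the available bounds. Then $\delta_T\le\lambda_T^{-cT}$ for all $T\ge1$. ■

## Appendix D
## Proofs of Theorems 2 and 3

*Proof of Theorem 2, parts 1) and 2):* Fix $(k,n)$ and omit these indices. Put
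$$\mathbf p=\sum_j\omega_j\mathbf p_j,\qquad Q=\sum_j\omega_j\|\mathbf p_j\|^2.$$
Since $\hat{\mathbf w}$ lies in every hyperslab, the projection inequality gives $(\mathbf z-\hat{\mathbf w})^T\mathbf p\le-Q$. In particular, $\mathbf p=\mathbf 0$ forces $Q=0$, so $\|\mathbf p\|^2=Q/\mathcal M$ in all cases. Hence
$$\|\mathbf w_k(n+1)-\hat{\mathbf w}\|^2\le\|\mathbf z-\hat{\mathbf w}\|^2-\mu\Big(2-\frac\mu{\mathcal M}\Big)Q\le\|\boldsymbol\phi-\hat{\mathbf w}\|^2-\varepsilon_1^2Q.$$

At a correction, $\mathbf z$ lies on the boundary of $S'_{k,n+1}$. By c), its distance from $S_{k,n+1}$ is at least $\gamma$, so $Q\ge\omega\gamma^2$.

Let $\mathbf e(n)$ have entries $\|\mathbf w_k(n)-\hat{\mathbf w}\|^2$. Let $\boldsymbol\chi(n)$ be the indicator vector of the corrections at time $n$. By convexity of the squared norm, entrywise,
$$\mathbf e(n+1)\le\mathbf C(n+1)\mathbf e(n)-\varepsilon_1^2\omega\gamma^2\boldsymbol\chi(n).\tag{15}$$

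Fix a horizon $n_1$, take $n_2\ge n_1+CN$, and define the probability vectors
$$\boldsymbol\pi(n)^T=N^{-1}\mathbf 1^T\mathbf C(n_2)\cdots\mathbf C(n+1).$$
Multiply (15) by $\boldsymbol\pi(n+1)^T$ and sum over $n<n_1$. The sum telescopes, giving
$$\varepsilon_1^2\omega\gamma^2\sum_{n<n_1}\boldsymbol\pi(n+1)^T\boldsymbol\chi(n)\le\rho^2.$$
The entries of $\boldsymbol\pi(n+1)$ equal $1/N$ for Metropolis weights. For Nearest Neighbor weights, they are at least $\lambda_N^{-CN}$ by Theorem 1. Let $n_1\to\infty$. ■

*Proof of Theorem 2, part 3):* Take $T=\lfloor N/10\rfloor$, so that $q\le3T$, and chain the periods of Lemma 1. The unknown vector is $\mathbf 0$, and every $d_k(n)$ is zero. All nodes start at $6\gamma(1,\dots,1,0)^T$, which has norm at most $\rho$.

The default regressor is the last coordinate vector. Its hyperslabs contain every estimate, since the last coordinate stays at zero.

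We treat the other $m-1$ coordinates in turn, spending $\lfloor1/(3\delta_T)\rfloor+1$ periods on each. At the first step of each period, give the current port the corresponding coordinate vector as its regressor. This hyperslab leaves the window within the period. It affects only that coordinate of that port, and keeps it in $[0,6\gamma]$.

Write this coordinate at node $k$ as $6\gamma(1-x_k)$. Then $\mathbf x$ is zero when the turn of the coordinate begins, stays in $[0,1]^N$, and obeys (2). After $i\le1/(3\delta_T)$ periods, the next port averages over all nodes and obtains
$$\frac1N\sum_kx_k\le\frac3{10}+\frac13<\frac23.$$
The coordinate of its aggregate therefore exceeds $2\gamma$, so a correction occurs. The total number of corrections is at least
$$\frac{m-1}{3\delta_T}\ge\frac{\rho^2}{216\gamma^2\delta_T}.$$
Since $T\ge10$, we have $216\le\delta_T^{-1/2}$. Also $\delta_T^{-1/2}\ge\lambda_N^{cN}$. This completes the proof. ■

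*Proof of Theorem 3:* Put $\delta=\lambda_N^{-CN}$. By Theorem 1, each block of $\lceil CN\rceil$ steps multiplies the spread $\max_kx_k-\min_kx_k$ by at most $1-\delta$. In each such block, the walk also reaches any given node with probability at least $\delta$, wherever it starts. The consensus and hitting times are thus $O(N/\delta)$, and the cover time is $O(N^2/\delta)$. These are the upper bounds.

For the consensus lower bound, split the nodes into two nearly equal halves and take $T=\lfloor N/20\rfloor$. Run chained periods in both halves, and join the two current ports by an edge at each step. The graph is connected. The extra edge changes only the new values of the ports, so Lemma 1 applies in each half.

Start one half at $0$ and the other at $1$. Apply (2) to $\mathbf x$ in the first half and to $\mathbf 1-\mathbf x$ in the second. After $i$ periods, the spread is at least $1-2i\delta_T$. The spread is nonincreasing in time, and it exceeds $1/2$ while $i<1/(4\delta_T)$.

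For the hitting time, set one target node aside and take $T=\lfloor(N-1)/10\rfloor$. Run $i=\lfloor1/(2\delta_T)\rfloor$ chained periods on the other nodes, joining the target to the current port at each step. Hold the target at $1$ and start all other nodes at $0$.

Conditioning on the first move of the walk shows that the final $x_k$ is a hitting probability. It is the probability that a walk from $k$, run through these graphs in reverse order, visits the target. By (2), this is at most $1/2$ for some $k$. Continue the reversed sequence with arbitrary connected graphs. The hitting time from $k$, and hence the cover time, is at least $3Ti/2$.

In both constructions $T\ge\max\{5,N/25\}$ and $\delta_T\le\min\{8^{-T},\lambda_T^{-cT}\}$. Each lower bound is therefore at least $\lambda_N^{cN}$. ■
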